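\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\new}{\mathrm{new}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{A Note on the Limits of the Non-Backtracking Method\\ for Irregular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedman and Puder sharpened an eigenvalue bound for random regular graphs by passing to the non-backtracking spectrum. This note determines how far that passage extends among connected graphs of minimum degree at least $3$. We construct simple graphs whose non-backtracking spectrum satisfies the graph Riemann hypothesis, and whose second adjacency eigenvalue is at least $2-\eps$ times the spectral radius of the universal cover. The constant $2$ is best possible. For coverings of a fixed base graph, we show that an asymptotically optimal bound on the new non-backtracking eigenvalues implies one on the new adjacency eigenvalues if and only if the base is regular or bipartite biregular. If positive weights on the unoriented edges of the base are allowed, exactly one choice, up to scaling, makes this implication true.
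\end{abstract}

\section{Introduction}

Let $\Gamma$ be a finite connected graph\footnote{Loops and parallel edges are allowed unless a graph is said to be simple.} of minimum degree at least $3$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of its adjacency matrix $A_\Gamma$, and put $\lambda(\Gamma)=\max(\lambda_2,-\lambda_N)$. Write $T$ for the universal covering tree, $\rho=\|A_T\|$ for its spectral radius, and $g$ for the Perron eigenvalue of the Hashimoto non-backtracking matrix $B_\Gamma$. The spectral radius of $B_T$ is $\sqrt g$ \cite{AFH15}.

There are thus two natural notions of optimal expansion. We call $\Gamma$ \emph{Ramanujan} if $\lambda(\Gamma)\le\rho$, following Greenberg (see \cite{LN98}). We call it \emph{non-backtracking Ramanujan} if every eigenvalue of $B_\Gamma$ other than $g$ has absolute value at most $\sqrt g$. For non-bipartite graphs, the latter is the graph Riemann hypothesis of Stark and Terras \cite{ST07}. See also \cite{BLM18}, and \cite{McK26} for a matching Alon--Boppana bound.

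Both notions have versions for coverings $\Gamma\to\Delta$ of a fixed base graph. A function on the vertices, or on the oriented edges, of $\Gamma$ is \emph{new} if it sums to zero on every fiber. Let $\lambda_\new(\Gamma)$ and $\mu_\new(\Gamma)$ be the spectral radii of $A_\Gamma$ and $B_\Gamma$ on new functions. A sequence of finite coverings $\Gamma_i\to\Delta$ of degrees tending to infinity is called
\[
A\text{-optimal if }\limsup\lambda_\new(\Gamma_i)\le\rho,
\qquad
B\text{-optimal if }\limsup\mu_\new(\Gamma_i)\le\sqrt g .
\]

For regular graphs, the Ihara--Bass formula converts bounds on $B$ into bounds on $A$ without loss. Friedman and Puder \cite{FP20} used this to improve the bound of \cite{Pud15} for random $d$-regular graphs from $2\sqrt{d-1}+1$ to $2\sqrt{d-1}+2/\sqrt{d-1}$. They point out that the improvement carries over to random coverings of a regular base, and that no direct dictionary between the two spectra is available for an irregular base. For an arbitrary base, a random covering asymptotically almost surely satisfies $\lambda_\new<\sqrt3\rho$ by \cite{Pud15}, and $\mu_\new\le\sqrt g+\eps$ by \cite{Bor20}. The bound $\lambda_\new\le\rho+\eps$ was obtained by Bordenave and Collins \cite{BC19}, using a family of weighted non-backtracking operators.

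How much does an optimal bound on the Hashimoto matrix, by itself, say about the adjacency matrix? An argument of Benaych-Georges, Bordenave and Knowles \cite{BBK20} shows that a non-backtracking Ramanujan graph has $\lambda(\Gamma)<2\rho$, and that a $B$-optimal sequence has $\limsup\lambda_\new<2\rho$ (Proposition \ref{prop:upper}). Our first result is that the factor $2$ cannot be reduced.

\begin{thm}\label{thm:two}
For every $\eps>0$ there is a connected simple graph $\Gamma$, with only two vertex degrees, both at least $3$, which is non-backtracking Ramanujan and satisfies
\[
\lambda_2(\Gamma)\ge(2-\eps)\rho .
\]
Moreover, $\Gamma$ is a double covering of a graph $\Delta$ that admits a $B$-optimal sequence of simple coverings, all with $\lambda_\new\ge(2-\eps)\rho$.
\end{thm}

So for a general base, even a perfect bound on the Hashimoto matrix does not imply the bound $\sqrt3\rho$ that \cite{Pud15} obtains for random coverings by working with $A$ directly. Our second result identifies the bases for which nothing is lost.

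\begin{thm}\label{thm:bases}
Let $\Delta$ be a finite connected graph of minimum degree at least $3$. Every $B$-optimal sequence of coverings of $\Delta$ is $A$-optimal if and only if $\Delta$ is regular or bipartite biregular.
\end{thm}

The ``if'' part is classical \cite{Has89}. We deduce Theorem \ref{thm:bases} from a statement about weighted operators. A \emph{weight} is a positive function $w$ on the unoriented edges of $\Delta$. Let $B^w$ be the Hashimoto matrix with the row of every edge above $e$ multiplied by $w_e$, and let $\mu^w_\new$ be its spectral radius on new functions. Writing $r(\cdot)$ for spectral radius, put $\beta_w=r(B_\Delta^{w^2})^{1/2}$, so that $\beta_1=\sqrt g$. A sequence is \emph{$B^w$-optimal} if $\limsup\mu^w_\new\le\beta_w$. Finally, let $G_z=(z-A_T)^{-1}$ and define the \emph{Green weight} by
\begin{equation}\label{eq:green}
p_e=\lim_{z\downarrow\rho}\frac{G_z(u,v)}{\sqrt{G_z(u,u)G_z(v,v)}},
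\end{equation}
where $u,v$ are the endpoints of a lift of $e$ to $T$.

\begin{thm}\label{thm:weights}
Let $\Delta$ be a finite connected graph of minimum degree at least $3$, and let $w$ be a weight.
\begin{enumerate}
\item If $w$ is a multiple of $p$, then every $B^w$-optimal sequence is $A$-optimal.
\item Otherwise, there is a $B^w$-optimal sequence with $\liminf\lambda_\new>\rho$, and there is an $A$-optimal sequence with $\liminf\mu^w_\new>\beta_w$.
\end{enumerate}
\end{thm}

Weighting non-backtracking walks by Green functions is due to Anantharaman \cite{Ana17} and is central in \cite{BC19}. Part (1) is a short consequence of that idea. The new content is part (2), which says that no other weight works.

The two Ramanujan properties were compared on examples by Horton, Stark and Terras \cite{HST06}, and \cite{Ana17} compares the mixing rates of the simple and the non-backtracking random walks. To our knowledge, neither the sharp constant nor the classification of bases was known. Our examples are specially constructed. They restrict what can be deduced from a non-backtracking bound, and do not describe typical coverings.

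Section \ref{sec:IB} collects background and proves the upper bound $2\rho$. Theorem \ref{thm:two} is proved in Section \ref{sec:two}. Section \ref{sec:green} studies the Green weight, and Section \ref{sec:proofs} completes the proofs of Theorems \ref{thm:bases} and \ref{thm:weights}.

\section{The Ihara--Bass formula and random coverings}\label{sec:IB}

An oriented edge $e$ has an origin $o(e)$, a terminus $t(e)$ and a reverse $\bar e$. Write $e\to f$ if $t(e)=o(f)$ and $f\ne\bar e$. For a real function $w$ on the oriented edges of $\Delta$, pulled back to any graph mapping to $\Delta$, we have
\[
(B^wh)(e)=w_e\sum_{f:\,e\to f}h(f),\qquad B=B^1 .
\]
The product of $w$ along a walk $\gamma$ is denoted $w(\gamma)$. If a finite connected graph has minimum degree at least $2$ and is not a cycle, then $B$ is irreducible. For a finite graph with vertex set $V$, edge set $E$ and degree matrix $\mathrm{Deg}$, the Ihara--Bass formula reads
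\begin{equation}\label{eq:IB}
\det(x-B)=(x^2-1)^{|E|-|V|}\det Q(x),\qquad Q(x)=x^2-xA+\mathrm{Deg}-1 .
\end{equation}
See \cite{KS00} for both facts. On a finite covering, these operators and their adjoints preserve the new functions and their orthogonal complement, the \emph{old} functions, which are those pulled back from $\Delta$.

The next proposition is the argument of \cite[Proposition 4.2]{BBK20}, adapted to our setting.

\begin{prop}\label{prop:upper}
Let $\Delta$ be finite and connected, with minimum degree at least $3$ and maximum degree $D$. If $\Delta$ is non-backtracking Ramanujan, then $\lambda(\Delta)\le2\sqrt{D-1}$. Whether or not it is, every $B$-optimal sequence of coverings of $\Delta$ satisfies $\limsup\lambda_\new\le2\sqrt{D-1}$. Moreover, $2\sqrt{D-1}<2\rho$.
\end{prop}

\begin{proof}
For real $x$ the matrix $Q(x)$ is symmetric, and it is positive definite when $|x|$ is large. Its nullity is at most the order of vanishing of $\det Q$ at $x$. Hence its number of negative eigenvalues is at most the number of roots of $\det Q$ in $(x,\infty)$, and also at most the number in $(-\infty,x)$, counted with multiplicity.

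Suppose $\Delta$ is non-backtracking Ramanujan and $x>\sqrt{D-1}\ge\sqrt g$. Then $Q(x)$ has at most one negative eigenvalue, and $Q(-x)$ has none. As $Q(\pm x)\preceq x^2\mp xA+D-1$, we get $\lambda(\Delta)\le x+(D-1)/x$. Now let $x\downarrow\sqrt{D-1}$.

For a covering $\Gamma$, divide \eqref{eq:IB} for $\Gamma$ by \eqref{eq:IB} for $\Delta$. The same argument on new functions gives $\lambda_\new\le x+(D-1)/x$ for all $x>\max(\mu_\new,1)$. Finally, $\rho\ge\|A_T\delta_v\|=\sqrt D$ for a vertex $v$ of degree $D$.
\end{proof}

The one deep result we need is the strong convergence of random permutations.

\begin{thm}[{\cite[Theorem 3]{BC19}}]\label{thm:BC}
Let $\Lambda_N$ be a uniformly random covering of degree $N$ of a finite connected graph $\Delta$, and let $w$ be a weight. Let $P$ be either $A$ or a non-commutative polynomial in $B^w$ and $(B^w)^*$. Then the norm of $P_{\Lambda_N}$ on new functions converges in probability to $\|P_T\|$.
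\end{thm}

To see that this is the cited statement, note that $P_{\Lambda_N}$ is a polynomial with matrix coefficients in independent random permutation matrices, one for each edge of $\Delta$. Strong convergence extends to matrix coefficients, and replacing the permutations by free generators gives a disjoint union of copies of $T$.

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

The idea is as follows. Take vertices of large degree $D$, called hubs, most of whose neighbors have small degree. Then $\rho\approx\sqrt D$. We arrange that on a certain space of functions, the edges between hubs act as $\sqrt D(S+S^*)$, where $S$ is a nilpotent shift. This produces an adjacency eigenvalue of about $2\sqrt D$. The vertices of small degree are attached so that eliminating them from $Q(x)$ leaves approximately
\[
(x-\sqrt D S^*)(x-\sqrt DS).
\]
This is singular only at $x=0$, so no large non-backtracking eigenvalue appears.

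Fix a power of two $n\ge8$, and let $s$ be a large prime. Asymptotic notation refers to $s\to\infty$ with $n$ fixed.

\subsection*{The construction}

Let $X$ be the $\F_2$-vector space with $2n$ elements, and fix $0\ne\tau\in X$. A character $\chi\colon X\to\{\pm1\}$ is \emph{odd} if $\chi(\tau)=-1$ and \emph{even} otherwise. Partition the non-trivial characters into $n-2$ ordered chains: one consisting of all $n$ odd characters, one consisting of three even characters, and $n-4$ singletons. Let $U$ be the set of last elements of the chains, and let $\Pi$ be the orthogonal projection onto its span.

Let $S$ be the operator on $\mathbb C^X$ which sends each character to its successor in its chain, and kills $U$ and the constant $\mathbf 1$. It is nilpotent, and
\begin{equation}\label{eq:shift}
S^*S=I-\Pi\quad\text{on }\mathbf 1^\perp .
\end{equation}
Put $M=2n(S+S^*)$ and $b=2n+2$. Then $M_{uv}$ is the sum of $\chi(u)\chi'(v)+\chi'(u)\chi(v)$ over the $n+1$ pairs $(\chi,\chi')$ that are consecutive in a chain. So $M_{uv}$ is an even integer with $|M_{uv}|\le b$, and $M\mathbf 1=0$. Consecutive characters have the same parity, so $M_{u+\tau,v+\tau}=M_{uv}$.

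Let $a=\lfloor\sqrt s/2\rfloor$. For each of the even integers $j=a(b-M_{uv})$, choose a symmetric set $\Omega_j\subseteq\F_s\setminus\{0\}$ of size $s-1-j$ such that
\begin{equation}\label{eq:fourier}
\max_{\xi\ne0}\Big|\sum_{y\in\Omega_j}e^{2\pi i\xi y/s}\Big|=O(s^{1/3}).
\end{equation}
To find one, delete $j/2=O(\sqrt s)$ random pairs $\{y,-y\}$ from $\F_s\setminus\{0\}$. For each $\xi\ne0$ the sum has mean $O(1)$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, it deviates from its mean by more than $s^{1/3}$ with probability at most $2\exp(-c\,s^{1/6})$, where $c=c(n)>0$. A union bound over $\xi$ gives \eqref{eq:fourier}.

The graph $\Gamma$ has two kinds of vertices.
\begin{itemize}
\item The \emph{hubs} are the elements of $X\times\F_s$. Two hubs $(u,y)$ and $(v,z)$ are adjacent when $y-z\in\Omega_{a(b-M_{uv})}$.
\item The \emph{satellites} are the tuples $(\chi,u,c_0,c_1)\in U\times X\times\F_s^2$. Fix an enumeration $k^\chi_1,\dots,k^\chi_n$ of $\ker\chi$ for each $\chi\in U$. The neighbors of this satellite are the $n$ hubs $(u+k^\chi_j,\,c_0+jc_1)$, $1\le j\le n$.
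\end{itemize}
Every hub is adjacent to $K$ hubs and $D_0$ satellites, and has degree $D$, where
\[
K=2n(s-1-ab),\qquad D_0=(n-2)ns,\qquad D=K+D_0=n^2s-O(\sqrt s).
\]
The graph is simple. It is connected because $K$ exceeds half the number of hubs.

Adding $\tau$ to the $X$-coordinate of every vertex is an automorphism of order two. It fixes no vertex. Since $0\notin\Omega_j$, it also maps no vertex to a neighbor. Hence $\Gamma$ is a double covering of the quotient graph $\Delta$.

Let $A_0$ be the adjacency matrix of the subgraph induced on the hubs. Let $C$ be the hub-by-satellite incidence matrix, and put $W=CC^*$. Distinct hubs $(u,y)$ and $(v,z)$ have no common satellite if $u=v$. If $u\ne v$, they have $n\cdot\#\{\chi\in U:\chi(u)=\chi(v)\}$ common satellites, because an affine function on $\F_s$ is determined by two of its values. So on functions of the $X$-coordinate alone, $W$ and $A_0$ act by the $X\times X$ matrices with entries
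\[
\frac{ns}2\sum_{\chi\in U}\big(1+\chi(u)\chi(v)\big)
\qquad\text{and}\qquad s-1-ab+aM_{uv},
\]
respectively.

Split the functions on the hubs as $V_0\oplus V_1\oplus V_2$. Here $V_0$ is the space of constants, $V_1$ is spanned by the non-trivial characters of $X$, and $V_2$ consists of the functions that sum to zero on each $\{u\}\times\F_s$. All three are invariant under $A_0$ and $W$. By the above and \eqref{eq:fourier}, the restrictions are
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &V_0&V_1&V_2\\\hline
A_0&K&2na(S+S^*)&\text{of norm }O(s^{1/3})\\
W&nD_0&n^2s\,\Pi&D_0
\end{array}
\end{equation}

\subsection*{The non-backtracking spectrum}

The satellite block of $Q(x)$ is the scalar $x^2+n-1$, and there are more satellites than hubs. Taking a Schur complement shows that $\det Q(x)$ is a positive power of $x^2+n-1$ times $\det F(x)$, where
\[
F(x)=(x^2+n-1)(x^2-xA_0+D-1)-x^2W .
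\]
We claim that for large $s$, at most one root of $\det F$, counted with multiplicity, satisfies $|x|\ge\sqrt{K-1}$. Note that $\sqrt{K-1}\sim\sqrt{2ns}$. We treat the three subspaces in turn.

On $V_0$, $F$ is a scalar quartic, and $s^{-5/2}F(\sqrt s\,y)\to-2ny^3$ coefficientwise. By Hurwitz's theorem, three of its four roots are $o(\sqrt s)$.

On $V_1$, \eqref{eq:shift} and \eqref{eq:table} give
\[
(n^2s)^{-2}F(n\sqrt s\,y)\longrightarrow
y^2\big(y^2-y(S+S^*)+I-\Pi\big)=y^2(y-S^*)(y-S).
\]
The determinants of the left-hand sides are monic polynomials of fixed degree, and they converge to a power of $y$. So all roots coming from $V_1$ are $o(\sqrt s)$.

On $V_2$, suppose that $F(x)\phi=0$ for a unit vector $\phi$ and some $x$ with $|x|^2\ge K-1$. Put $\theta=\langle A_0\phi,\phi\rangle$, which is real and $O(s^{1/3})$. Dividing $\langle F(x)\phi,\phi\rangle=0$ by $x^2+n-1$ gives
\begin{equation}\label{eq:bulk}
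x^2-\theta x+K-1+\frac{(n-1)D_0}{x^2+n-1}=0 .
\end{equation}
The last term is $O(1)$, so $x^2=-(1+o(1))K$. The last term is therefore $-\kappa+o(1)$, where $\kappa=(n-1)(n-2)/2$. Define $\eta>0$ by $\eta^2=K-1-\kappa-\theta^2/4$. Then \eqref{eq:bulk} reads $(x-\theta/2)^2=-\eta^2+o(1)$, whence $x=\theta/2\pm i\eta+o(s^{-1/2})$. This gives
\[
|x|^2=K-1-\kappa+o(1)<K-1,
\]
a contradiction. The claim follows.

By \eqref{eq:IB}, at most one eigenvalue of $B_\Gamma$ has absolute value at least $\sqrt{K-1}$. Since $\Gamma$ has a $K$-regular subgraph, $g\ge K-1$. So this eigenvalue is $g$, and all the others have absolute value less than $\sqrt g$. Thus $\Gamma$ is non-backtracking Ramanujan.

\subsection*{The adjacency spectrum}

The edges of $T$ split into a forest of $K$-regular trees and a forest of $(D_0,n)$-biregular trees. Therefore
\[
\rho\le2\sqrt{K-1}+\sqrt{D_0-1}+\sqrt{n-1}\le\big(n+2\sqrt{2n}+o(1)\big)\sqrt s .
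\]
On the span of the odd characters, $S+S^*$ is the adjacency matrix of a path with $n$ vertices. So $A_0$ has an eigenvector there with eigenvalue $4na\cos\frac\pi{n+1}$. Extended by zero to the satellites, it is a new function for $\Gamma\to\Delta$ with the same Rayleigh quotient. Hence $\Gamma$ has a new eigenvalue $\lambda$ with
\[
\frac\lambda\rho\ge\frac{2\cos\frac\pi{n+1}}{1+2\sqrt{2/n}}-o(1).
\]
This exceeds $2-\eps$ if we take $n$ large and then $s$ large. The Perron eigenvector of $A_\Gamma$ is old, so $\lambda_2(\Gamma)\ge\lambda$.

Finally, $\Gamma$ has a $B$-optimal sequence of coverings $\Gamma_i$, by \cite{Bor20} or by Theorem \ref{thm:BC} applied to the powers of $B$. These graphs are simple. The new eigenvalues of $\Gamma_i\to\Delta$ are those of $\Gamma_i\to\Gamma$ together with those of $\Gamma\to\Delta$. The simple eigenvalue $g$ of $B_\Gamma$ is old for $\Gamma\to\Delta$. So $\Gamma_i\to\Delta$ is $B$-optimal, and $\lambda_\new\ge\lambda\ge(2-\eps)\rho$ along it. \qed

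\section{The Green weight}\label{sec:green}

From now on $\Delta$ is a finite connected graph of minimum degree at least $3$. For an oriented edge $e$ of $T$, let $T_e$ be the component containing $t(e)$ after the edge is deleted. For $z>\rho$, let $\zeta_e(z)$ be the diagonal entry of $(z-A_{T_e})^{-1}$ at $t(e)$. It depends only on the image of $e$ in $\Delta$. The usual decompositions of walks on a tree give
\begin{equation}\label{eq:rec}
\frac1{\zeta_e}+\sum_{f:\,e\to f}\zeta_f=z,\qquad
G_z(x,y)=G_z(x,x)\,\zeta([x,y]),
\end{equation}
where $[x,y]$ is the geodesic from $x$ to $y$.

Put $p_e(z)=\sqrt{\zeta_e\zeta_{\bar e}}$. If $e$ goes from $u$ to $v$, then by \eqref{eq:rec} and the symmetry of $G_z$, $p_e(z)$ is the fraction in \eqref{eq:green}, and
\begin{equation}\label{eq:gauge}
\zeta_e^2=p_e(z)^2\,\frac{G_z(v,v)}{G_z(u,u)} .
\end{equation}
Since $G_z$ is positive definite, $p_e(z)<1$. Together with $\zeta_{\bar e}\ge1/z$, this gives $\zeta_e<z$. Also, $\zeta_e(z)$ is a series in $1/z$ with non-negative coefficients, so it increases strictly as $z$ decreases. It therefore has a finite positive limit $\zeta_e(\rho)$, which satisfies the first equation in \eqref{eq:rec}. In particular, the limit \eqref{eq:green} exists, and $p_e(z)<p_e\le1$.

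The next lemma is a standard fact about trees with finitely many cone types (compare \cite{NW02}). We include a proof.

\begin{lem}\label{lem:critical}
We have $\beta_p=1$, and $p_e<1$ for every $e$.
\end{lem}

\begin{proof}
By \eqref{eq:gauge}, the matrices $B_\Delta^{\zeta(z)^2}$ and $B_\Delta^{p(z)^2}$ are conjugate for $z>\rho$. Their spectral radius is less than $1$, because $\sum_yG_z(x,y)^2<\infty$ for all $x$. Letting $z\downarrow\rho$ gives $\beta_p^2=r(B_\Delta^{\zeta(\rho)^2})\le1$.

Suppose the inequality is strict. The Jacobian of the first system in \eqref{eq:rec} is $-\mathrm{diag}(\zeta^{-2})(I-B_\Delta^{\zeta^2})$, which is then invertible at $\zeta(\rho)$. So the system has a positive solution $\zeta'$ for some $z'<\rho$. Orient $T$ away from one of its ends, and define $\phi>0$ by $\phi(t(e))=\zeta'_e\phi(o(e))$ along the chosen orientations. Then $A_T\phi=z'\phi$, and the Schur test gives $\rho\le z'$, a contradiction.

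Now take $z=\rho$ and set $c_v=\rho-\sum_{o(f)=v}\zeta_f$. By \eqref{eq:rec},
\begin{equation}\label{eq:c}
c_{t(e)}=\frac{1-p_e^2}{\zeta_e}.
\end{equation}
If $p_e=1$, then $c$ vanishes at both endpoints of $e$, so $p=1$ on all adjacent edges. By connectivity $p\equiv1$, and then $\beta_p^2=g\ge2$, a contradiction.
\end{proof}

Thus $c_v>0$, and \eqref{eq:c} yields
\begin{equation}\label{eq:ident}
\frac{p_e}{1-p_e^2}=\frac1{\sqrt{c_{o(e)}c_{t(e)}}},\qquad
1+\sum_{o(e)=v}\frac{p_e^2}{1-p_e^2}=\frac\rho{c_v}.
\end{equation}

\begin{lem}\label{lem:constant}
The weight $p$ is constant if and only if $\Delta$ is regular or bipartite biregular.
\end{lem}

\begin{proof}
If $p$ is constant, put $\kappa=p^2/(1-p^2)$. By \eqref{eq:ident}, the product $(1+\kappa\deg u)(1+\kappa\deg v)$ is the same for all pairs of neighbors $u,v$. So the degrees along every walk alternate between two values, possibly equal. Conversely, the automorphism group of a regular or biregular tree is transitive on unoriented edges.
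\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}(1)]
We use the weighted Ihara--Bass correspondence of \cite{WF09}. For a function $q$ on the unoriented edges of $\Delta$ with values in $(-1,1)$, define a symmetric operator on any covering by
\[
(H_q\phi)(v)=\phi(v)-\sum_{o(e)=v}h(e),\qquad\text{where}\quad
h(e)=\frac{q_e\phi(t(e))-q_e^2\phi(o(e))}{1-q_e^2}.
\]
If $\phi\ne0$ is new and $H_q\phi=0$, then $h$ is new and non-zero, and
\[
(B^qh)(e)=q_e\big(\phi(t(e))-h(\bar e)\big)=h(e).
\]

By scaling we may assume $w=p$. Let $\Gamma_i$ be $B^p$-optimal and fix $0<\theta<1$. For large $i$ we have $\mu^p_\new<1/\theta$, so $H_{\alpha p}$ is non-singular on new functions for all $\alpha\in[-\theta,\theta]$. As $H_0=I$, both $H_{\pm\theta p}$ are positive definite there. By \eqref{eq:ident},
\[
H_{\pm p}=\mathrm{diag}(c)^{-1/2}(\rho\mp A)\,\mathrm{diag}(c)^{-1/2}.
\]
Since $\|H_{\pm\theta p}-H_{\pm p}\|\to0$ as $\theta\to1$, uniformly over all coverings, we obtain $\limsup\lambda_\new\le\rho$.
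\end{proof}

\section{Proofs of Theorems \ref{thm:bases} and \ref{thm:weights}}\label{sec:proofs}

Call a weight $w$ \emph{normalized} if $\beta_w=1$. An \emph{immersed graph} is a finite connected graph $Y$ with a locally injective morphism to $\Delta$. We first show that immersed graphs distinguish any two normalized weights. We then plant such a graph in an otherwise optimal covering.

\subsection{Separating two weights}

\begin{prop}\label{prop:separate}
If $w\ne w'$ are normalized weights, then some immersed graph $Y$ satisfies
\[
r(B_Y^{w'})<1<r(B_Y^w).
\]
\end{prop}

The graph $Y$ will be a deep tree with a long cycle hanging from each leaf. For a normalized weight, $r(B_Y)$ crosses $1$ when the depth is comparable to the reciprocal of the weight of that cycle. So it suffices to find a cycle on which the two weights differ in the right direction. That first step is a familiar coboundary argument; a similar cycle criterion, for a different problem, appears in \cite{EH24}.

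\begin{proof}
\emph{Step 1: some cyclically non-backtracking closed walk $\gamma$ has $w(\gamma)>w'(\gamma)$.}
Suppose not, and put $q=(w/w')^2$. Let $\phi(e)$ be the supremum of $q_{e_1}\cdots q_{e_k}$ over all walks $e_1\to\dots\to e_k\to e$ with $k\ge0$. It is finite, since erasing the segment between two occurrences of an oriented edge does not decrease the product. For $e\to f$ we have $\phi(f)\ge q_e\phi(e)$. Thus, entrywise,
\[
\mathrm{diag}(\phi)\,B_\Delta^{w^2}\,\mathrm{diag}(\phi)^{-1}\le B_\Delta^{(w')^2}.
\]
Both sides are irreducible with spectral radius $1$, so they are equal by the Perron--Frobenius theorem. That is, $\phi(f)=q_e\phi(e)$ whenever $e\to f$.

All degrees are at least $3$, so two edges with the same origin have a common predecessor. Hence $\phi(f)$ depends only on $o(f)$, and $q_e=\phi(\bar e)/\phi(e)$. It follows that $q_e^2=q_eq_{\bar e}=1$, contrary to $w\ne w'$.

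Fix such a $\gamma$. The traces of the powers of $B_\Delta^{w^2}$ are bounded, so
\begin{equation}\label{eq:gamma}
w'(\gamma)<w(\gamma)\le1 .
\end{equation}

\emph{Step 2: the graph.}
Let $v_*$ be the base point of $\gamma$. Since $\deg v_*\ge3$, some edge $e_*$ ending at $v_*$ can be followed without backtracking both by $\gamma$ and by its reverse. For each oriented edge $e$ of $\Delta$, fix a non-backtracking walk $\sigma_e$ with first edge $e$ and last edge $e_*$.

Given $n\ge1$, define rooted immersed graphs $Y_e^k$ as follows. The graph $Y_e^0$ is a path lying over $\sigma_e$, rooted at its initial vertex, with a cycle lying over $\gamma^n$ attached at its other end. The graph $Y_e^{k+1}$ is an edge lying over $e$, rooted at its origin, with the roots of all $Y_f^k$, $e\to f$, glued to its terminus. For $R$ to be chosen, let $Y$ be obtained by gluing together the roots of all $Y_e^R$ with $o(e)=v_*$.

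\emph{Step 3: counting excursions.}
Let $\nu$ be $w$ or $w'$. Let $Z_e^k\in(0,\infty]$ be the total $\nu$-weight of the non-empty non-backtracking walks in $Y_e^k$ from the root to itself. Then
\begin{equation}\label{eq:Z}
Z_e^0=2\nu(\sigma_e)^2\sum_{j\ge1}\nu(\gamma)^{nj},\qquad
Z_e^{k+1}=\nu_e^2\sum_{j\ge1}\ \sum_{f_1,\dots,f_j}Z^k_{f_1}\cdots Z^k_{f_j},
\end{equation}
where the inner sum is over successors $f_i$ of $e$ with $f_i\ne f_{i+1}$.

Let $h>0$ satisfy $B_\Delta^{\nu^2}h=h$ and $\sum_eh_e=1$, and put $c=\min_eh_e$. Dropping the condition $f_i\ne f_{i+1}$ gives, for $0<\alpha<1$,
\begin{equation}\label{eq:up}
Z^k\le\alpha h\quad\Longrightarrow\quad Z^{k+1}\le\frac\alpha{1-\alpha}\,h .
\end{equation}
Every edge has at least two successors, so keeping only $j=1,2$ gives, for $\alpha>0$,
\begin{equation}\label{eq:down}
Z^k\ge\alpha h\quad\Longrightarrow\quad Z^{k+1}\ge\alpha(1+c\alpha)\,h .
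\end{equation}
An application of \eqref{eq:up} decreases $1/\alpha$ by exactly $1$. An application of \eqref{eq:down} decreases $1/\alpha$ by $c/(1+c\alpha)$, which is at least $c/3$ as long as $c\alpha\le2$.

In what follows $C_1,C_2,C_3>0$ do not depend on $n$. For $\nu=w$ we have $Z^0\ge C_1w(\gamma)^nh$. Since $1/\alpha$ stays positive, \eqref{eq:down} and \eqref{eq:gamma} give some $R\le C_2w(\gamma)^{-n}$ with
\[
Z_e^R>2\quad\text{for all }e\qquad(\nu=w).
\]
For $\nu=w'$ we have $Z^0\le C_3w'(\gamma)^nh$. By \eqref{eq:gamma}, we can fix $n$ so large that $C_3^{-1}w'(\gamma)^{-n}\ge R+2$. Then $R$ applications of \eqref{eq:up} give
\[
\sum_eZ_e^R\le\tfrac12\qquad(\nu=w').
\]

\emph{Step 4: the spectral radii.}
The non-backtracking walks in $Y$ from the root to itself have total $w'$-weight at most $\sum_j2^{-j}<\infty$. As $B_Y$ is irreducible, $r(B_Y^{w'})<1$.

For $w$, pick two branches at the root, and in each a finite set of excursions of total weight at least $2$. Let $L$ bound their lengths. Alternating between the two branches produces distinct cyclically non-backtracking closed walks, so
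\[
\sum_{k\le2jL}\operatorname{tr}\big[(B_Y^w)^k\big]\ge4^j\qquad\text{for all }j\ge1.
\]
Hence $r(B_Y^w)>1$.
\end{proof}

\subsection{Planting an immersed graph}

Let $\widehat Y$ be the covering of $\Delta$ obtained from an immersed graph $Y$ by adding each missing edge $e$ at each vertex, followed by a copy of $T_e$. If $Y$ is a point, then $\widehat Y=T$. Part (2) of the next lemma is a weighted form of Grigorchuk's cogrowth criterion.

\begin{lem}\label{lem:infinite}
Let $Y$ be an immersed graph and $w$ a normalized weight.
\begin{enumerate}
\item A number $x$ with $|x|>1$ lies in the spectrum of $B^w_{\widehat Y}$ if and only if it is an eigenvalue of $B_Y^w$. In that case it has an $\ell^2$ eigenvector on $\widehat Y$.
\item $\|A_{\widehat Y}\|>\rho$ if and only if $r(B^p_Y)>1$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Divide the oriented edges of $\widehat Y$ into those pointing towards $Y$, those in $Y$, and those pointing away from $Y$. In this order $B^w_{\widehat Y}$ is block upper triangular, with middle block $B_Y^w$. The rows of the $k$-th power of the last block have disjoint supports. So the squared norm of that power is at most the largest row sum of $(B_\Delta^{w^2})^k$, and the last block has spectral radius at most $1$. Reversing edges shows that the first block is similar to the adjoint of the last. Thus for $|x|>1$ the first and last diagonal blocks of $x-B^w_{\widehat Y}$ are invertible, and both assertions follow.

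(2) Let $y$ be a vertex of $Y$ with a lift $\tilde y\in T$, and let $z>\rho$. The lifts of $y$ correspond to the non-backtracking walks $\omega$ from $y$ to itself, and all of these stay in $Y$. By \eqref{eq:rec} and \eqref{eq:gauge},
\[
\sum_{k\ge0}z^{-k-1}A_{\widehat Y}^k(y,y)
=G_z(\tilde y,\tilde y)\sum_\omega\prod_{e\in\omega}p_e(z).
\]
The left side converges for $z>\|A_{\widehat Y}\|$ and diverges for $z<\|A_{\widehat Y}\|$. If $r(B_Y^p)\le1$, then $r(B_Y^{p(z)})<1$ for all $z>\rho$. So the right side always converges, and $\|A_{\widehat Y}\|\le\rho$. If $r(B_Y^p)>1$, then $r(B_Y^{p(z)})>1$ for some $z>\rho$. The traces of the powers of $B_Y^{p(z)}$ are then not summable. So the right side diverges for some $y$, and $\|A_{\widehat Y}\|\ge z$.
\end{proof}

The effect of small subgraphs on extreme eigenvalues is familiar from the tangles of \cite{Fri08}, and planting them in near-Ramanujan regular graphs is used in \cite{AW23}. We need a version that controls two operators at once.

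\begin{prop}\label{prop:plant}
Let $Y$ be an immersed graph and $w$ a normalized weight. There is a sequence of finite coverings $\Gamma_i\to\Delta$, of degrees tending to infinity, with both of the following properties.
\begin{enumerate}
\item If $r(B_Y^p)\le1$, it is $A$-optimal. Otherwise $\liminf\lambda_\new>\rho$.
\item If $r(B_Y^w)\le1$, it is $B^w$-optimal. Otherwise $\liminf\mu^w_\new>1$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The coverings.}
In a random covering, the expected number of cycles of any fixed length is bounded. So Theorem \ref{thm:BC} and a diagonal argument give coverings $\Lambda_i$, of degrees tending to infinity, with two properties. For every $P$ as in that theorem, the norm of $P$ on new functions tends to $\|P_T\|$. For every $k$, the proportion of vertices whose $k$-neighborhood is a tree tends to $1$.

Add isolated vertices to $Y$ until all vertex fibers have the same size, and call the result $Y'$. Over each edge of $\Delta$, complete the partial bijection given by $Y'$ to a bijection. This yields a finite covering $\Gamma_0$, obtained from $Y'$ by adding edges $e_1,\dots,e_\ell$, which we orient arbitrarily. Choose oriented edges $f_1,\dots,f_\ell$ of $\Lambda_i$, with $f_j$ in the fiber corresponding to $e_j$, whose $k_i$-neighborhoods are disjoint trees, where $k_i\to\infty$. Let $\Gamma_i$ be obtained from $\Gamma_0\sqcup\Lambda_i$ by exchanging the termini of $e_j$ and $f_j$ for every $j$.

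Then $\Gamma_i$ is a covering. For fixed $k$ and large $i$, the $k$-neighborhood of $Y'$ in $\Gamma_i$ is the same as in the disjoint union of $\widehat Y$ and one copy of $T$ for each added vertex. Away from the exchanged edges and $Y'$, the graph $\Gamma_i$ agrees with $\Lambda_i$.

\emph{A norm bound.}
We claim that for every $P$ as above,
\begin{equation}\label{eq:norm}
\limsup_i\big\|P_{\Gamma_i}|_\new\big\|\le m_P:=\max\big(\|P_{\widehat Y}\|,\|P_T\|\big).
\end{equation}
Let the \emph{height} of a vertex be its distance from $Y'$, and that of an oriented edge be the height of its origin. If $P$ has degree $L$, it moves supports by at most $L$ in height.

Fix $J$, and let $\phi$ be a new unit vector. Consider the first $J$ consecutive blocks of $2L+1$ heights above height $L+2$. On one of them, the restriction $\phi_0$ of $\phi$ has norm at most $J^{-1/2}$. Write $\phi=\phi_-+\phi_0+\phi_+$, with $\phi_-$ supported below this block and $\phi_+$ above it. Then $P\phi_-$ and $P\phi_+$ have disjoint supports. For large $i$ we have $\|P\phi_-\|\le m_P\|\phi_-\|$.

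On $\phi_+$, the operator $P$ acts as it does in $\Lambda_i$. The fiber sums of $\phi_+$ are the negatives of those of $\phi_-+\phi_0$, whose support has bounded size. So the old component of $\phi_+$ in $\Lambda_i$ has norm $o(1)$, and $\|P\phi_+\|\le m_P\|\phi_+\|+o(1)$, uniformly in $\phi$. Altogether,
\[
\|P\phi\|\le m_P+O_P(J^{-1/2})+o(1).
\]
Letting $i\to\infty$ and then $J\to\infty$ proves \eqref{eq:norm}.

We also use the following observation. A fixed finitely supported function on $\widehat Y$ can be copied to $\Gamma_i$ for large $i$, and the norm of its old component tends to $0$.

\emph{Proof of (1).}
If $r(B_Y^p)\le1$, apply \eqref{eq:norm} to $P=A$ and use Lemma \ref{lem:infinite}(2). Otherwise, the observation and the same lemma give $\liminf\lambda_\new\ge\|A_{\widehat Y}\|>\rho$.

\emph{Proof of (2).}
If $r(B_Y^w)\le1$, then by Lemma \ref{lem:infinite}(1), $B^w$ has spectral radius at most $1$ on both $\widehat Y$ and $T$. Apply \eqref{eq:norm} to $P=(B^w)^k$, take $k$-th roots and let $k\to\infty$. This gives $\limsup\mu^w_\new\le1$.

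Otherwise, $x_0=r(B_Y^w)>1$ is an eigenvalue of $B_Y^w$. Choose a closed disc $\mathcal D$ centered at $x_0$, disjoint from the closed unit disc, with no eigenvalue of $B_Y^w$ on its boundary. By Lemma \ref{lem:infinite}(1), there is $\eta>0$ such that $\|(x-B^w)h\|\ge2\eta\|h\|$ on both $\widehat Y$ and $T$, for all $x\in\partial\mathcal D$.

Apply \eqref{eq:norm} to $P=C-(x-B^w)^*(x-B^w)$, where $x$ runs over a finite $\eta/2$-net of $\partial\mathcal D$, and the constant $C$ is so large that $P\succeq0$ on every covering. For large $i$, it follows that
\[
\big\|(x-B^w_{\Gamma_i}|_\new)^{-1}\big\|\le1/\eta\qquad\text{for all }x\in\partial\mathcal D .
\]
If $\mathcal D$ contained no new eigenvalue, the maximum principle would give the same bound at $x_0$. But $x_0$ has an $\ell^2$ eigenvector on $\widehat Y$. Truncating it and using the observation, we obtain for large $i$ a new unit vector $h$ with $\|(x_0-B^w)h\|<\eta$. So $\mathcal D$ contains a new eigenvalue for all large $i$, and $\liminf\mu^w_\new>1$.
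\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:weights}(2)]
Rescale $w$ so that it is normalized. By Lemma \ref{lem:critical}, $p$ is normalized as well, and $w\ne p$. Proposition \ref{prop:separate}, applied in both orders, gives immersed graphs $Y_1$ and $Y_2$ with
\[
r(B^w_{Y_1})<1<r(B^p_{Y_1}),\qquad r(B^p_{Y_2})<1<r(B^w_{Y_2}).
\]
Proposition \ref{prop:plant} turns them into the two required sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bases}]
By Theorem \ref{thm:weights} with $w\equiv1$, every $B$-optimal sequence is $A$-optimal if and only if $p$ is constant. By Lemma \ref{lem:constant}, this happens exactly when $\Delta$ is regular or bipartite biregular.
\end{proof}

\begin{thebibliography}{BBK20}

\bibitem[AFH15]{AFH15}
O.~Angel, J.~Friedman and S.~Hoory.
The non-backtracking spectrum of the universal cover of a graph.
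\emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem[Ana17]{Ana17}
N.~Anantharaman.
Some relations between the spectra of simple and non-backtracking random walks.
Preprint, 2017.

\bibitem[AW23]{AW23}
N.~Alon and F.~Wei.
The limit points of the top and bottom eigenvalues of regular graphs.
Preprint, 2023.

\bibitem[BBK20]{BBK20}
F.~Benaych-Georges, C.~Bordenave and A.~Knowles.
Spectral radii of sparse random matrices.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020. arXiv:1704.02945.

\bibitem[BC19]{BC19}
C.~Bordenave and B.~Collins.
Eigenvalues of random lifts and polynomials of random permutation matrices.
\emph{Ann. of Math.} 190(3):811--875, 2019. arXiv:1801.00876.

\bibitem[BLM18]{BLM18}
C.~Bordenave, M.~Lelarge and L.~Massouli\'e.
Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs.
\emph{Ann. Probab.} 46, 2018.

\bibitem[Bor20]{Bor20}
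C.~Bordenave.
A new proof of Friedman's second eigenvalue theorem and its extension to random lifts.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.

\bibitem[EH24]{EH24}
I.~Eisner and S.~Hoory.
Entropy and the growth rate of universal covering trees.
arXiv:2410.10337, 2024.

\bibitem[FP20]{FP20}
J.~Friedman and D.~Puder.
A note on the trace method for random regular graphs.
arXiv preprint, 2020.

\bibitem[Fri08]{Fri08}
J.~Friedman.
\emph{A proof of Alon's second eigenvalue conjecture and related problems}.
Mem. Amer. Math. Soc. 195, 2008.

\bibitem[Has89]{Has89}
K.~Hashimoto.
Zeta functions of finite graphs and representations of $p$-adic groups.
\emph{Adv. Stud. Pure Math.} 15, 1989.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[HST06]{HST06}
M.~Horton, H.~Stark and A.~Terras.
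What are zeta functions of graphs and what are they good for?
\emph{Contemp. Math.} 415, 2006.

\bibitem[KS00]{KS00}
M.~Kotani and T.~Sunada.
Zeta functions of finite graphs.
\emph{J. Math. Sci. Univ. Tokyo} 7(1):7--25, 2000.

\bibitem[LN98]{LN98}
A.~Lubotzky and T.~Nagnibeda.
Not every uniform tree covers Ramanujan graphs.
\emph{J. Combin. Theory Ser. B} 74(2):202--212, 1998.

\bibitem[McK26]{McK26}
T.~McKenzie.
An Alon--Boppana bound for the non-backtracking operator.
arXiv:2609.17529, 2026.

\bibitem[NW02]{NW02}
T.~Nagnibeda and W.~Woess.
Random walks on trees with finitely many cone types.
\emph{J. Theoret. Probab.} 15, 2002.

\bibitem[Pud15]{Pud15}
D.~Puder.
Expansion of random graphs: new proofs, new results.
\emph{Invent. Math.} 201(3):845--908, 2015.

\bibitem[ST07]{ST07}
H.~Stark and A.~Terras.
Zeta functions of finite graphs and coverings, III.
\emph{Adv. Math.} 208, 2007.

\bibitem[WF09]{WF09}
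Y.~Watanabe and K.~Fukumizu.
Graph zeta function in the Bethe free energy and loopy belief propagation.
In \emph{Advances in Neural Information Processing Systems} 22, 2009.

\end{thebibliography}
\end{document}
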